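\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\theoremstyle{plain}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{remark}{\bf Remark}

\begin{document}

\title{A Variance-Free Convergence Proof for Stochastic Coded Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic coded federated learning (SCFL) copes with stragglers by combining the clients' gradients with a gradient computed on noisy coded data. Its convergence theorem, due to Sun et al., was derived from a six-term variance estimate and a general result on stochastic mirror descent. This paper gives a short, self-contained proof that needs neither. For a quadratic loss, the assumed bound on the iterates already controls the gradient noise, so the mean of the gradient and one telescoping sum suffice. We obtain the original bound under the original hypotheses, with its leading term halved. We also show that those hypotheses, taken literally, hold only if training starts at an optimum. The same proof covers the nondegenerate setting in which the code is redrawn in each epoch and the iterates are bounded in mean square. In contrast, an example shows that a reused code can leave an error floor.
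\end{abstract}

\section{Introduction}

Federated learning (FL) \cite{fedavg} lets many clients fit a common model while their data stay on their own devices. Its speed is limited by stragglers, i.e., clients whose updates reach the server late. Coded federated learning \cite{CFL,CodedFedL} addresses this problem for linear regression by giving the server random linear combinations of the data, from which it computes substitute gradients. The convergence analysis in \cite{CodedFedL}, however, replaces the normalized Gram matrix of the code by the identity.

Sun, Shao, Li, Mao, and Zhang \cite{SCFL} introduced \emph{stochastic coded federated learning} (SCFL), which adds Gaussian noise to the coded data and removes its mean effect during aggregation. Their main result \cite[Theorem~1]{SCFL} bounds the optimality gap after $R$ epochs by
\begin{equation}
\sqrt{\frac{4\phi^2\rho}{R}}+\frac{2\phi^2\zeta}{R},
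\label{eq:original}
\end{equation}
where $\phi$ bounds the iterates, $\zeta$ bounds the curvature, and $\rho$ is an explicit constant. The proof computes second moments of Wishart and sampling matrices, assembles them into a variance bound $\rho$, and then invokes \cite[Theorem~6.3]{Bubeck}, which goes back to \cite{Dekel}. The extension to several local steps \cite{SCFLj} and the adaptive scheme of \cite{ACFL} also rest on second-moment estimates for the gradient.

Averaged stochastic gradient descent (SGD) on quadratics has a separate line of analysis, going back to \cite{PJ}. The work closest to ours is that of Jain et al.\ \cite[Lemma~4]{Jain}, who bound the fluctuation of the averaged iterate by summing the correlations between iterates; a related estimate appears in \cite{NR}. These works use a constant learning rate and go on to bound the iterates through moment assumptions on the noise. In SCFL that further step is unnecessary, because a bound on the iterates is a hypothesis.

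In this paper, we prove \eqref{eq:original} without estimating the variance of any gradient. The split into a mean and a fluctuation is classical, and our estimate \eqref{eq:fluct} is the argument of \cite{Jain} with a varying learning rate. We add the elementary estimate \eqref{eq:mean}, which yields the required constants, and an argument that handles the reuse of the code across epochs. The latter also reveals that the original hypotheses are degenerate, so we prove the theorem simultaneously in a setting where they are not. The privacy bound of \cite{SCFL} is a separate result and is not treated here.

\section{System Model}

\subsection{Federated Learning for Linear Regression}

Each of $n$ clients holds $l_i$ samples, with features $\X^{(i)}\in\mathbb{R}^{l_i\times d}$ and labels $\Y^{(i)}\in\mathbb{R}^{l_i\times o}$. Stacking them gives matrices $\X$ and $\Y$ with $m=\sum_i l_i$ rows. The loss of a model $\W\in\mathbb{R}^{d\times o}$ is
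\begin{equation}
f(\W)=\tfrac12\fro{\X\W-\Y}^2 .
\end{equation}
With $\mathbf{H}\triangleq\X^\TT\X$ and any minimizer $\W^*$, we have
\begin{equation}
\begin{split}
\nabla f(\W)&=\mathbf{H}(\W-\W^*),\\
f(\W)-\min f&=\tfrac12\big\langle \W-\W^*,\mathbf{H}(\W-\W^*)\big\rangle .
\end{split}
\label{eq:quad}
\end{equation}

\subsection{Computation and Communication Models}

An epoch lasts for time $T$. Let $I_{i,r}\in\{0,1\}$ indicate that the gradient of client $i$ arrives in time in epoch $r$. The delay model matters only through the probabilities $p_i\triangleq\E[I_{i,r}]>0$.

\section{Stochastic Coded Federated Learning}

We recall the algorithm of \cite{SCFL}.

\subsection{Coded Data Preparation}

Summing the clients' coded uploads gives the server
\begin{equation}
\tilde\X=\G\X+\sigma\N,\qquad \tilde\Y=\G\Y,
\end{equation}
where $\sigma\ge0$. The matrices $\G\in\mathbb{R}^{c\times m}$ and $\N\in\mathbb{R}^{c\times d}$ are independent and have independent $\mathcal{N}(0,1)$ and $\mathcal{N}(0,n)$ entries, respectively. We call $(\G,\N)$ the \emph{code}.

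\subsection{Stochastic Gradient Computation}

The mini-batches of epoch $r$ are selected by diagonal $0$--$1$ matrices $\mathbf{S}^{(i,r)}$ and $\mathbf{S}_{\mathrm s}^{(r)}$, whose means are $\frac{b_i}{l_i}\mathbf{I}$ and $\frac{b_{\mathrm s}}{c}\mathbf{I}$. The client, server, and aggregated gradients are
\begin{align}
g_i(\W)&=\tfrac{l_i}{b_i}\X^{(i)\TT}\mathbf{S}^{(i,r)}(\X^{(i)}\W-\Y^{(i)}),\nonumber\\
g_{\mathrm s}(\W)&=\tfrac{1}{b_{\mathrm s}}\tilde\X^\TT\mathbf{S}_{\mathrm s}^{(r)}(\tilde\X\W-\tilde\Y),\nonumber\\
g(\W)&=\frac12\Big[\sum_{i=1}^n\frac{I_{i,r}}{p_i}g_i(\W)+g_{\mathrm s}(\W)-n\sigma^2\W\Big].
\label{eq:agg}
\end{align}
The update is $\W^{(r+1)}=\W^{(r)}-\eta_r g(\W^{(r)})$, and the output is $\bar\W_R\triangleq\frac1R\sum_{r=1}^R\W^{(r)}$. The initial model, the code, and the selections and arrivals of different epochs are mutually independent. Within an epoch, arrivals are independent of selections.

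\section{Theoretical Analysis}

\subsection{Convergence Analysis}

Fix constants $\zeta,\phi>0$.

\begin{assumption}\label{ass}
We have $\fro{\X}^2\le\zeta$, and one of the following holds:
\begin{itemize}
\item[(A)] The code is drawn once, and $\fro{\W^{(r)}}^2\le\phi^2$ almost surely for all $r$.
\item[(B)] The code is drawn independently in each epoch, and $\E\fro{\W^{(r)}}^2\le\phi^2$ for all $r$.
\end{itemize}
\end{assumption}

Case (A) is the setting of \cite{SCFL}: it is implied by Assumption~2 there, with $\zeta=\sum_i\zeta_i^2$ in the notation of that paper. We do not need the remaining parts of that assumption. Let $\F_r$ be the $\sigma$-field generated by $\W^{(1)},\dots,\W^{(r)}$. The first lemma is the only place where the form of \eqref{eq:agg} is used.

\begin{lemma}\label{lem:unbiased}
Under Assumption~\ref{ass}, $\E[g(\W^{(r)})\mid\F_r]=\nabla f(\W^{(r)})$.
\end{lemma}

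\begin{proof}
Fix $\W$. The sum over the clients in \eqref{eq:agg} has mean $\nabla f(\W)$. Since $\E[\G^\TT\G]=c\mathbf{I}$, $\E[\N^\TT\N]=cn\mathbf{I}$, and $\E[\G^\TT\N]=\mathbf{0}$, the term $g_{\mathrm s}(\W)$ has mean $\nabla f(\W)+n\sigma^2\W$. Hence $\E[g(\W)]=\nabla f(\W)$.

It remains to see that $\F_r$ is independent of the code, selections, and arrivals used in epoch $r$. This is immediate in case (B). In case (A), fix the initial model and all selections and arrivals. Each entry of each iterate is then a polynomial in the code. For almost every such choice, this polynomial is bounded almost everywhere, and hence constant. Thus $\W^{(r)}$ is almost surely a function of $\W^{(1)}$ and the selections and arrivals before epoch $r$, as required.
\end{proof}

The second lemma shows that unbiasedness and bounded iterates are enough for convergence.

\begin{lemma}\label{lem:main}
Let $1/\zeta\ge\eta_1\ge\eta_2\ge\dots>0$ with $\sum_r\eta_r=\infty$, and let $\fro{\X}^2\le\zeta$. Suppose that, for all $r$, $\E\fro{\W^{(r)}}^2\le\phi^2$ and $\E[\W^{(r+1)}\mid\F_r]=\W^{(r)}-\eta_r\nabla f(\W^{(r)})$. Then
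\begin{equation}
\E[f(\bar\W_R)]-\min f\le\frac{2\phi^2}{R\,\eta_R}.
\end{equation}
\end{lemma}

\begin{proof}
Choose orthonormal coordinates in which $\mathbf{H}$ is diagonal. Consider one entry $w_r$ of $\W^{(r)}$, the same entry $w^*$ of a minimizer $\W^*$, and the eigenvalue $\lambda\in[0,\zeta]$ belonging to its row. Put $u_r\triangleq w_r-w^*$ and $q_{k,s}\triangleq\prod_{j=k}^{s-1}(1-\eta_j\lambda)\in[0,1]$. By \eqref{eq:quad} and the tower rule,
\begin{equation}
\E[u_s\mid\F_k]=q_{k,s}u_k,\qquad k\le s.
\label{eq:drift}
\end{equation}
If $\lambda>0$, this gives $\E[w_s]\to w^*$. If $\lambda=0$, then $\E[w_s]$ is constant and the entry does not affect $f$. We may therefore take $\W^*=\lim_s\E[\W^{(s)}]$, so that $\fro{\W^*}\le\phi$.

Let $\theta\triangleq\eta_R\lambda$. For $k\le s\le R$ we have $\theta q_{k,s}\le\eta_s\lambda q_{k,s}=q_{k,s}-q_{k,s+1}$. Telescoping gives
\begin{equation}
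\theta\sum_{s=k}^{t-1}q_{k,s}\le1-q_{k,t}\le 1,\qquad k\le t\le R+1.
\label{eq:tel}
\end{equation}
Write $q_r\triangleq q_{1,r}$ and split $u_r=q_ru_1+z_r$, where $z_r\triangleq w_r-\E[w_r\mid\F_1]$. Then $z_1=0$, each $z_r$ is orthogonal to $u_1$, and $\E[z_r^2]\le\E[w_r^2]$. Moreover, \eqref{eq:drift} gives $\E[z_kz_s]=q_{k,s}\E[z_k^2]$ for $k\le s$. Expanding the square and using \eqref{eq:tel}, we get
\begin{equation}
\theta\,\E\Big(\sum_{r=1}^Rz_r\Big)^2\le2\sum_{k=2}^R\E[z_k^2]\,\theta\sum_{s=k}^Rq_{k,s}\le2\sum_{k=2}^R\E[w_k^2].
\label{eq:fluct}
\end{equation}
Likewise, by \eqref{eq:tel}, $q_r^2\le q_r$, and $q_t(1-q_t)\le\frac14$,
\begin{align}
\theta\Big(\sum_{r=1}^Rq_r\Big)^2&=\theta\sum_{r=1}^Rq_r^2+2\sum_{t=2}^Rq_t\,\theta\sum_{s=1}^{t-1}q_s\nonumber\\
&\le1+2\sum_{t=2}^Rq_t(1-q_t)\le\frac{R+1}{2}.
\label{eq:mean}
\end{align}
By \eqref{eq:quad}, the quantity $2R^2\eta_R(\E[f(\bar\W_R)]-\min f)$ is the sum of $\theta\,\E(\sum_{r=1}^R u_r)^2$ over all entries. By orthogonality, \eqref{eq:fluct}, and \eqref{eq:mean}, it is at most
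\begin{align*}
&\frac{R+1}{2}\,\E\fro{\W^{(1)}-\W^*}^2+2\sum_{k=2}^R\E\fro{\W^{(k)}}^2\\
&\qquad\le2(R+1)\phi^2+2(R-1)\phi^2=4R\phi^2.\qedhere
\end{align*}
\end{proof}

The convergence theorem now follows by substitution.

\begin{theorem}\label{thm}
Let $\rho>0$ be arbitrary, and let $\eta_r=1/(\zeta+1/\gamma_r)$ with $\gamma_r=\sqrt{4\phi^2/(\rho r)}$. Let $R=\lceil T_{\mathrm{tot}}/T\rceil$ and $G(T_{\mathrm{tot}})\triangleq\E[f(\bar\W_R)]-\min f$. Under Assumption~\ref{ass},
\begin{equation}
G(T_{\mathrm{tot}})\le\sqrt{\frac{\phi^2\rho}{R}}+\frac{2\phi^2\zeta}{R}.
\label{eq:gap}
\end{equation}
In particular, \eqref{eq:original} holds.
\end{theorem}

\begin{proof}
The rates $\eta_r$ decrease, are at most $1/\zeta$, and have infinite sum. Apply Lemmas~\ref{lem:unbiased} and~\ref{lem:main} with $1/\eta_R=\zeta+\sqrt{\rho R}/(2\phi)$.
\end{proof}

\begin{remark}
Theorem~1 of \cite{SCFL} is obtained from case (A) by taking
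\begin{align}
\rho={}&\frac{c-b_{\mathrm s}}{4cb_{\mathrm s}}\zeta\kappa+\frac{m+m^2}{c}\zeta\kappa+\frac{(d+d^2)n\sigma^4\phi^2}{c}\nonumber\\
&+\frac{dmn\sigma^2}{c^2}(\zeta\phi^2+\kappa)\nonumber\\
&+\frac12\sum_{i=1}^n\Big(\frac{1-p_i}{p_i}+\frac{l_i(l_i-b_i)}{b_i}\Big)\zeta_i^2\kappa_i^2,
\label{eq:rho}
\end{align}
where $\zeta_i^2$ bounds $\fro{\X^{(i)}}^2$, $\kappa_i^2$ bounds $\fro{\X^{(i)}\W^{(r)}-\Y^{(i)}}^2$, and $\kappa=\sum_i\kappa_i^2$. In our proof, $\rho$ only sets the learning rate. The gradient noise enters the bound through $\phi$, since stronger noise requires a larger $\phi$. The proof is unchanged if one uses the constant rate $\eta_R$ in all epochs.
\end{remark}

\subsection{Analysis of the Boundedness Assumption}

Theorem~\ref{thm} is complete at this point. The next two remarks explain why we state it in two cases.

\begin{remark}\label{rm:A}
\textbf{(Case (A) is degenerate)} By the proof of Lemma~\ref{lem:unbiased}, neither $\W^{(r)}$ nor $\W^{(r+1)}$ depends on the code in case (A). Hence the polynomial $g_{\mathrm s}(\W^{(r)})$ is constant in the code, and this constant is its value $\mathbf{0}$ at $(\G,\N)=(\mathbf{0},\mathbf{0})$. Setting $\N=\mathbf{0}$ and averaging over $\G$ and $\mathbf{S}_{\mathrm s}^{(r)}$ gives $\nabla f(\W^{(r)})=\mathbf{0}$. So every iterate, including the first, is optimal, and $G(T_{\mathrm{tot}})=0$. This is a second proof of the literal statement of \cite[Theorem~1]{SCFL}, and it shows that the literal statement says nothing about training from a suboptimal model.
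\end{remark}

\begin{remark}\label{rm:B}
\textbf{(Case (B) is not degenerate)} Case (B) makes the code independent of the current iterate, which is how the calculations in \cite{SCFL} treat it. If $\X$ has full column rank, then for \emph{every} fixed initial model, case (B) holds for all sufficiently large $\phi$, with $\rho$ given by \eqref{eq:rho} and $\kappa_i=\zeta_i\phi+\fro{\Y^{(i)}}$. The verification is in the Appendix. Redrawing the code does cost additional communication and privacy.
\end{remark}

\section{Illustrative Examples}

\subsection{The Variance Constant}

Avoiding the variance estimate does more than shorten the proof, because \eqref{eq:rho} need not bound the variance at a fixed model. Take $d=o=1$, $\X=\Y=\mathbf{0}$, $b_{\mathrm s}=c$, $\sigma>0$, and $\W=\phi$. Then $g(\W)=\frac12\sigma^2\phi\,(\N^\TT\N/c-n)$, which has variance $n^2\sigma^4\phi^2/(2c)$. As $\zeta_i,\kappa_i\to0$, the right side of \eqref{eq:rho} tends to $2n\sigma^4\phi^2/c$, which is smaller when $n\ge5$. Theorem~\ref{thm} is unaffected, since it holds for every $\rho>0$.

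\subsection{Reuse of the Code}

Case (A) cannot be relaxed to the requirement that each trajectory be bounded. Take one client that never straggles, full batches, $\sigma=0$, $\X=(1,0)^\TT$, and $\Y=(0,1)^\TT$, and draw the code once. Then $f(w)=(w^2+1)/2$ and
\begin{equation*}
g(w)=\tfrac12\big[(1+A)w-B\big],
\end{equation*}
where $A=\frac1c\sum_j\G_{j,1}^2$ and $B=\frac1c\sum_j\G_{j,1}\G_{j,2}$. Whenever $\eta_r\to0$ and $\sum_r\eta_r=\infty$, the iterates converge to $B/(1+A)$, so each trajectory is bounded. This limit is almost surely nonzero, and Fatou's lemma gives
\begin{equation*}
\liminf_{T_{\mathrm{tot}}\to\infty}G(T_{\mathrm{tot}})\ge\E\Big[\frac{B^2}{2(1+A)^2}\Big]>0 .
\end{equation*}
Thus no bound that tends to zero can hold in this example.

\section{Conclusions}

We proved the convergence theorem of SCFL from the mean of the aggregated gradient and one telescoping sum, and halved the leading term of its bound. The proof covers both the original hypotheses, which turn out to be degenerate, and a redrawn code with iterates bounded in mean square. It relies on the linearity of the gradient and does not apply to general convex losses or projected updates. A natural next question is the size of the error floor when a single code is reused.

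\appendix

We verify Remark~\ref{rm:B}. Let $\lambda_0>0$ be the least eigenvalue of $\mathbf{H}$, and put $e_r\triangleq\E\fro{\W^{(r)}-\W^*}^2$. The map $g$ is affine, with square-integrable coefficients that are independent of $\F_r$, and its mean is $\nabla f$. Hence
\begin{equation*}
e_{r+1}\le(1-\eta_r\lambda_0)e_r+C\eta_r^2(1+e_r)
\end{equation*}
for a constant $C$ that does not depend on $\phi$.

The choice of $\kappa_i$ gives $\kappa\ge\zeta\phi^2$, so the second term of \eqref{eq:rho} gives $\rho\ge2\zeta^2\phi^2/c$. Therefore $\eta_r\le\sqrt{2c/r}/\zeta$, and there is an index $r_0$, independent of $\phi$, such that $C\eta_r\le\lambda_0/2$ for $r\ge r_0$. For these $r$,
\begin{equation*}
e_{r+1}\le\Big(1-\frac{\eta_r\lambda_0}{2}\Big)e_r+\frac{\eta_r\lambda_0}{2}\le\max\{e_r,1\}.
\end{equation*}
For $r<r_0$, we have $1+e_{r+1}\le(1+C/\zeta^2)(1+e_r)$. Thus $\sup_r\E\fro{\W^{(r)}}^2$ is bounded by a constant independent of $\phi$, and any $\phi^2$ above this constant satisfies case (B). By Minkowski's inequality, the chosen $\kappa_i$ then bound the local residuals in mean square.

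\end{document}
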